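# A Random Matrix Theory of Masked Language Modeling with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked language models are trained with the cross-entropy on discrete tokens, but the spectrum of the matrix they learn has been understood only for the square loss, where that matrix has a closed form. We analyze the exact minimizer of a one-layer masked model with a general smooth convex loss. The tokens are sign-symmetric and share a latent factor, and the number of sequences is proportional to their length. We prove that the learned matrix is strongly equivalent to a self-supervised ridge regression with Gaussian noise on its targets: traces, operator norms and signal projections of all polynomials have the same limits in the two models. This yields an explicit region of the complex plane confining the bulk eigenvalues, the positions of the outliers, and the overlaps of their eigenvectors. On binary tokens, the resulting Baik–Ben Arous–Péché (BBP) threshold for the cross-entropy is always strictly above that of PCA, and it can be infinite. With static masking, at any mask ratio, an outlier requires at least four times as many sequences as in PCA.

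## 1 Introduction

Masked language modeling (MLM) trains a network to recover hidden tokens from their context (Devlin et al., 2019). Its simplest architecture, one layer of factored attention, learns a square matrix whose $k$th column predicts position $k$ from the other positions (Rende et al., 2024). One would like to know how much data is needed before the structure of the sequences appears in the spectrum of this matrix.

Wortsman, Gerace, Loureiro and Lu (2026) answered this question for the square loss with one masked coordinate. Their predictor is an explicit function of the resolvent of the sample covariance. Its spectrum is real, and it develops an outlier at the same threshold as PCA. This leaves open the objective that motivated their work. With the cross-entropy, the predictor consists of $d$ implicitly defined estimators, each trained on labels that are features for all the others. *What random matrix does this training produce? Does it find a latent signal as early as PCA does?*

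We answer both questions for a general convex loss. **Our main contributions** are:

- **Strong Gaussian equivalence at the minimizer.** The trained matrix is equivalent to a self-supervised ridge predictor with noisy targets, whose parameters come from two scalar equations (Theorem 1). The equivalence includes operator norms, so training creates no additional outliers.
- **Spectrum and BBP transition.** We compute the limiting pseudospectrum, the outliers and their eigenvector overlaps. When there are more sequences than positions, no other eigenvector correlates with the signal (Theorem 2).
- **Cross-entropy and mask ratio.** On binary tokens the cross-entropy threshold is strictly above the PCA threshold. At two sequences per position and weak regularization it is infinite (Proposition 1). We also obtain the threshold for static masking at every mask ratio (Proposition 2).

The main tool is a criterion for the absence of outliers in sample covariance matrices whose rows all depend on one another (Proposition B.1).

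**Further Related Works.** A single column of the predictor is a convex M-estimator. Our scalar equations and leave-one-out expansion follow El Karoui (2018) and Sur and Candès (2019). Single columns of pseudolikelihood and masked models have been studied by replica and cavity methods (Bachschmid-Romano and Opper, 2017; Elgorni and Lucibello, 2026). Such results do not determine the spectrum of $d$ dependent columns. Medina Moreira et al. (2026) study a masked autoencoder with one hidden unit. They prove a separation from PCA under heterogeneous noise and predict thresholds by replicas.

Replacing a nonlinearity by a linear term plus noise is a known principle for random features (Pennington and Worah, 2017; Fan and Wang, 2020) and after one gradient step (Ba et al., 2022). Spectra of minimizers have been derived for rotationally invariant quadratic networks with order $d^2$ Gaussian samples (Erba et al., 2025). Our matrix is a minimizer, our data may be discrete, and our objective is not rotationally invariant.

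Classical no-outlier theorems for sample covariances assume independent rows (Bai and Silverstein, 1998; Chafaï and Tikhomirov, 2018). We use the linearization of Haagerup and Thorbjørnsen (2005) and the standard stability operator of the Dyson equation (Alt et al., 2020). Our Gaussian model is related to non-Hermitian Wishart matrices (Akemann et al., 2021) and to detection by asymmetrization (Bao et al., 2025).

**Notation.** Indices $i,j\le n$ label sequences and $k,l,m\le d$ label positions. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $[w_k]_k$ the matrix with columns $w_k$. Primes on $\ell$ are derivatives in its second argument.

## 2 Setting

A token $t$ belongs to a probability space $(\mathcal T,P)$ with a measure-preserving involution $t\mapsto\bar t$, which we call a flip. The model reads an embedding $x(t)\in\mathbb R$ and pays $\ell(t,u)$ for predicting $u\in\mathbb R$. A token may also record whether it is masked.

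**Assumption 1.** The embedding is bounded and odd under the flip, with $\mathbb E x^2=1$. The loss is smooth and convex in $u$, and $\ell(\bar t,-u)=\ell(t,u)$. The functions $\ell(t,0)$, $\ell'(t,0)$ and each $\ell^{(r)}(t,u)$, $r\ge2$, are bounded, and $\mathbb E\ell'(t,0)^2>0$. We exclude the square loss $\ell'(t,u)=b_0u-c_0x(t)$, which Wortsman et al. treat.

**Assumption 2.** Let $s(t)$ be bounded and odd, let $\theta\ge0$, and let $v\in\mathbb R^d$ be a unit vector with $\|v\|_\infty\le C/\sqrt d$. The latent variables $\xi_i$ are i.i.d., bounded, symmetric and of unit variance. Given them, the tokens are independent, with
$$t_{ik}\sim\big(1+\sqrt\theta\,\xi_iv_k\,s(t)\big)P(dt).$$

Let $X=(x(t_{ik}))$ have rows $x_i$, and put $S=X^\top X/n$. The *MLM matrix* is $\hat A=[\hat a_k]_k$, where
$$\hat a_k=\underset{a\in\mathbb R^d,\ a_k=0}{\arg\min}\ \frac1n\sum_{i=1}^n\ell(t_{ik},x_i^\top a)+\frac\lambda2\|a\|^2 .$$
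We let $d\to\infty$ with $n=\alpha d+O(1)$, keeping $\alpha>0$, $\lambda>0$ and $\theta$ fixed.

**Example 1 (one masked token).** Take $t$ uniform on $\{\pm1\}$, $x=s=t$, and $\ell(t,u)=\log(1+e^{-tu})$.

**Example 2 (static masking at ratio $p\in(0,1)$).** Take $t=(y,\mathsf m)$, with $y$ uniform on $\{\pm1\}$ and an independent mask $\mathsf m\sim\mathrm{Bernoulli}(p)$. The flip acts on $y$. Set $s=y$, $x=(1-\mathsf m)y/\sqrt{1-p}$, and $\ell(t,u)=\mathsf m\,\ell_0(yu)$, for any $\ell_0$ compatible with Assumption 1.

## 3 Main Results

We start with an identity that replaces the closed form of ridge regression.

**Lemma 1.** Let $R_{ik}=-\ell'(t_{ik},x_i^\top\hat a_k)$ and $\mu_k=(X^\top R)_{kk}/n$. For $b\ge0$ and $c\in\mathbb R$, set $N=R+bX\hat A-cX$ and $W=X^\top N/n$. Then
$$\hat A=(bS+\lambda)^{-1}\big(cS-\operatorname{diag}(\mu_k)+W\big).$$

The matrix $N$ is a deterministic function of the tokens. We show that, for one choice of $b$ and $c$, it acts in this formula as Gaussian noise.

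### 3.1 The Gaussian equivalent

For $V>0$, let $g=g_V(t,h)$ be the unique solution of $g=-\ell'(t,h+Vg)$. Scalar expectations below are over independent $t\sim P$ and $h\sim\mathcal N(0,q)$. Put $\nu=-\mathbb E\,\partial_hg\in[0,1/V)$.

**Lemma 2.** The equations
$$\alpha V(\lambda+\nu)=1,\qquad q=\alpha V^2\,\mathbb Eg^2\tag{3.1}$$
have a unique solution with $V>0$ and $q\ge0$. It satisfies $q>0$.

At this solution, define
$$\mu=\mathbb E[xg],\qquad b=\frac{\nu}{1-\nu V},\qquad c=\frac{\mu}{1-\nu V},\qquad f(t,h)=\frac{g+\nu h-\mu x}{1-\nu V},\tag{3.2}$$
and
$$\sigma^2=\mathbb Ef^2,\qquad \kappa=(\kappa_1,\kappa_2)^\top=(\mathbb E[sx],\mathbb E[sf])^\top.$$
By construction, $\mathbb E[xf]=\mathbb E\,\partial_hf=0$. We have $\sigma>0$, because $f=0$ forces the square loss.

Let the rows of $(\tilde X,\tilde N)\in\mathbb R^{n\times 2d}$ be i.i.d. centered Gaussian vectors with covariance
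$$\Sigma=\operatorname{diag}(1,\sigma^2)\otimes I_d+\theta\,\kappa\kappa^\top\otimes vv^\top.$$
With $\tilde S=\tilde X^\top\tilde X/n$, set
$$\tilde A=(b\tilde S+\lambda)^{-1}\Big(c\tilde S-\mu+\frac1n\tilde X^\top\tilde N\Big).$$

**Theorem 1 (Strong Gaussian equivalence).** Let Assumptions 1 and 2 hold. For a polynomial $\Pi$ in four non-commuting variables, put $\hat\Pi=\Pi(\hat A,\hat A^\top,S,vv^\top)$. Then
$$\|\hat\Pi\|,\qquad \tfrac1d\operatorname{Tr}\hat\Pi,\qquad v^\top\hat\Pi v$$
converge in probability to deterministic limits. The limits are the same for $\Pi(\tilde A,\tilde A^\top,\tilde S,vv^\top)$.

The proof occupies Appendices A–C.

**Remark 1.** For $b>0$, the matrix $\tilde A$ solves the normal equations of self-supervised ridge regression with penalty $\lambda/b$ and targets $(c\tilde X+\tilde N)/b$, with the Lagrange multipliers of the diagonal constraint set to a constant. The nonlinearity of the loss therefore changes the ridge and adds target noise.

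**Remark 2.** The theorem covers $\hat A^\top\hat A$ and the symmetrized couplings $\hat A+\hat A^\top$. Their limiting eigenvalue distributions, extreme eigenvalues and spectral measures in the direction $v$ are those of the Gaussian model.

### 3.2 Asymptotic spectrum of the MLM matrix

For $z\in\mathbb C$, put $\zeta=c-bz$ and $\tau=\mu+\lambda z$. Let $\omega=\omega(z)$ be a root of largest modulus of
$$(\zeta+\omega)(\zeta+\alpha\omega)=\alpha\omega\tau.\tag{3.3}$$
Define the bulk
$$\mathcal D=\{z:\ \alpha|\omega|^2\le|\zeta|^2+\sigma^2\},$$
to which the point $-\mu/\lambda$ is added when $\alpha<1$. Define the set of outliers
$$\mathcal O=\{z\notin\mathcal D:\ \omega=\theta\kappa_1(\kappa_2+\kappa_1\zeta)\}.$$

**Theorem 2 (Spectrum and BBP transition).** Under Assumptions 1 and 2, the following hold in probability.

1. The least singular value of $\hat A-z$ converges to a limit that vanishes exactly on $\mathcal D\cup\mathcal O$. All eigenvalues of $\hat A$ lie within $o(1)$ of $\mathcal D\cup\mathcal O$.
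2. The set $\mathcal O$ has at most two points. Each $z_*\in\mathcal O$ is a limit of eigenvalues of $\hat A$, whose unit right eigenvectors $\psi$ satisfy
$$|v^\top\psi|^2\to\left.\frac{\alpha|\omega|^2-|\zeta|^2-\sigma^2}{\alpha|\omega|^2+\theta|\kappa_2+\kappa_1\zeta|^2}\right|_{z=z_*}.$$
3. Let $\alpha>1$ and $\epsilon>0$. Then $v^\top\psi\to0$ uniformly over unit left and right eigenvectors whose eigenvalue is at distance at least $\epsilon$ from $\mathcal O$.

The proof is in Appendix D. We do not determine the density of eigenvalues inside $\mathcal D$.

## 4 Case Studies

The benchmark is PCA on the unmasked binary tokens. It has an outlier when $\alpha\theta^2>1$. The outlier lies at $\Lambda=(1+\theta)(1+\frac1{\alpha\theta})$ and has squared overlap $(\alpha\theta^2-1)/(\alpha\theta^2+\theta)$ (Baik et al., 2005; Paul, 2007). Both propositions below are proved in Appendix E.

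### 4.1 Cross-entropy on binary tokens

**Proposition 1.** In Example 1, let $\Delta=\alpha V\sigma(b\Lambda+\lambda)/c$. There is an outlier if and only if $\alpha\theta^2>1+\Delta^2$. In that case,
$$z_*=\frac{c\Lambda-\mu}{b\Lambda+\lambda},\qquad |v^\top\psi|^2\to\frac{\alpha\theta^2-1-\Delta^2}{\alpha\theta^2+\theta}.$$
The condition has the form $\theta>\theta_c$, with $\theta_c\in(1/\sqrt\alpha,\infty]$. The threshold is finite if and only if $\alpha b^2V^2\sigma^2<c^2$. For $\alpha=2$ and all sufficiently small $\lambda$, we have $\theta_c=\infty$.

By Theorem 2(3), in the last regime no eigenvector of $\hat A$ correlates with $v$, however large the fixed signal strength is. PCA succeeds on the same data once $\theta>1/\sqrt2$. The reason is that $z_*$ saturates at $c/b$ as $\theta$ grows, while the target noise spreads the bulk beyond that point.

### 4.2 Static masking

**Proposition 2.** In Example 2, $\mathcal D$ is the disc $\{|z|\le\sqrt q\}$. There is an outlier if and only if $\theta>\theta_c$, where
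$$\frac1{\theta_c}=\left[\sqrt{\alpha(1-p)}\,\frac{|\mathbb E[yg]|}{\sqrt{\mathbb Eg^2}}-\alpha\nu V(1-p)\right]_+\le\sqrt{\alpha p(1-p)}.$$
The bound is attained in the limit $\lambda\to\infty$. The outlier is
$$z_*=\frac{\alpha\theta V\sqrt{1-p}\;\mathbb E[yg]}{1+\alpha\theta\nu V(1-p)}.$$

Thus no admissible loss, ridge or mask ratio produces an outlier unless $\alpha\theta^2>4$. The constant $4$ is approached at $p=1/2$.

## 5 Conclusion

A one-layer masked model trained with a convex loss is spectrally equivalent to self-supervised ridge regression with noisy targets. The noise vanishes for the square loss with one masked token, which explains the agreement with PCA in that case. For the cross-entropy, it delays the BBP transition and can remove it. Our proofs use scalar predictions, flip symmetry and one latent factor. Larger vocabularies, resampled masks and the eigenvalue density inside the bulk remain open.

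## A Preliminaries

Put $\delta=n^{-1/2}$. An event has *overwhelming probability* if it fails with probability $O(n^{-K})$ for every $K$. We write $F\prec G$, or $F=O_\prec(G)$, if for every $\epsilon>0$ we have $\|F\|\le n^\epsilon G$ with overwhelming probability, uniformly in all indices. Our variables are bounded by powers of $n$, so such estimates survive maxima over indices and conditional expectations.

Given $\xi$, the entries of $X$ are independent and bounded, and their mean matrix has norm $O(\sqrt n)$. Hence $\|X\|\le C\sqrt n$ with overwhelming probability.

When row $i$ is singled out, $\mathcal F_i$ is the $\sigma$-field of the other rows, and *frozen* means $\mathcal F_i$-measurable. We write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$, while $\mathbb E_0$ integrates row $i$ against $P^{\otimes d}$. A function $\phi(t,u)$ is *smooth* if it and its $u$-derivatives grow at most polynomially, uniformly in $t$. We use two facts repeatedly.

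**(F1)** Giving the tokens of one row, or of two columns, the law $P$ does not affect $\prec$. Indeed, the squared tilts $\theta\xi_i^2v_k^2$ sum to $O(1)$ along a row or column. The likelihood ratio therefore has bounded positive and negative moments of every order.

**(F2)** Let $F$ be a function of independent variables, and let $\Delta_mF$ be its change when variable $m$ is resampled. Then, for $p\geq 2$,
$$\|F-\mathbb EF\|_{L^p}\le C_p\Big\|\Big(\sum_m|\Delta_mF|^2\Big)^{1/2}\Big\|_{L^p}$$
(Boucheron et al., 2005).

### A.1 Proofs of Lemmas 1 and 2

Stationarity and $\operatorname{diag}\hat A=0$ give $\lambda\hat A=X^\top R/n-\operatorname{diag}(\mu_k)$. Substituting $R=N-bX\hat A+cX$ proves Lemma 1.

Existence in Lemma 2 is shown in Section A.4. Any solution has $q>0$, because $g(t,0)=0$ only when $\ell'(t,0)=0$. For uniqueness we use a convex problem of the kind considered by Bellec and Koriyama (2023). With $\mathsf z$ standard normal, minimize
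$$\mathbb E\ell(t,U)+\tfrac\lambda2r^2\quad\text{over }r\in\mathbb R,\ U\in L^2(t,\mathsf z),\quad\text{subject to }\|U-r\mathsf z\|_2\le r/\sqrt\alpha.$$
Given a solution of (3.1), take $r=\sqrt q$ and $U=r\mathsf z+Vg(t,r\mathsf z)$. The constraint is active. With multiplier $\|g\|_2$, the stationarity conditions are $\ell'(t,U)+g=0$ and
$$\lambda r-\mathbb E[\mathsf zg]-\|g\|_2/\sqrt\alpha=r\big(\lambda+\nu-1/(\alpha V)\big)=0.$$
Both hold, so $(r,U)$ is a minimizer. Strict convexity in $r$ determines $q$. Since $\partial_V(Vg)=g/(1+V\ell'')$, the quantity $V^2\mathbb Eg^2$ increases strictly in $V$. This determines $V$. ∎

### A.2 Functions of one row

A vector $\varphi\in\mathbb R^d$ depending on row $i$ and on $\mathcal F_i$ is *regular* if $J=[\Delta_m\varphi]_m$ satisfies $\|J\|\prec1$, where $\Delta_m$ resamples $t_{im}$. It is *odd* if flipping the whole row changes its sign. The vector $x_i$ is odd and regular.

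**Lemma A.1.** Let $\varphi,\varphi',\varphi''$ be regular and $\mathbb E_0$-centered. For a frozen vector $w$ and a frozen matrix $M$,
$$w^\top\varphi\prec\|w\|,\qquad \varphi^\top M\varphi'-\mathbb E_0\varphi^\top M\varphi'\prec\|M\|_F.$$
If the three vectors are odd and $T$ is a frozen trilinear form, then
$$T(\varphi,\varphi',\varphi'')=T_1^\top\varphi+T_2^\top\varphi'+T_3^\top\varphi''+O_\prec(\|T\|_F).$$
Here the *contraction* $T_1$ is $\mathbb E_0T(\cdot,\varphi',\varphi'')$, and $T_2,T_3$ are defined likewise.

*Proof.* By (F1) we may give the row the law $P^{\otimes d}$ and apply (F2). The increments of the linear form are the entries of $J^\top w$, which proves the first bound. In particular, $\|M\varphi'\|\prec\|M\|_F$.

The increments of the bilinear form are the entries of
$$J^\top M\varphi'+J'^\top M^\top\varphi+\operatorname{diag}(J^\top MJ'),$$
which proves the second bound.

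The trilinear remainder is odd, hence centered. Its increments with one factor $J$ are bounded by $\|J\|\,\|T(\cdot,\varphi',\varphi'')-T_1\|$ and its analogues. Those with two factors are bounded by $\|J\|\|J'\|\,\|T(\cdot,\cdot,\varphi'')\|_F$ and its analogues. The last is bounded by $\|J\|\|J'\|\|J''\|\|T\|_F$. All are $O_\prec(\|T\|_F)$ by the first two statements. ∎

### A.3 Leaving one sequence out

Let $u_{jk}=x_j^\top\hat a_k$ and $D_{jk}=\ell''(t_{jk},u_{jk})$. Compress $\lambda+\frac1n\sum_jD_{jk}x_jx_j^\top$ to $e_k^\perp$, and let $B_k$ be its inverse, extended by zero. Then $\|B_k\|\le1/\lambda$.

A superscript $(i)$ means that row $i$ is deleted and the model is retrained, with the normalization $1/n$ kept. In $B_k^{[i]}$, the $i$th summand is dropped without retraining. Put $H_k=x_i^\top\hat a_k^{(i)}$ and define $\rho_k$ by
$$\hat a_k-\hat a_k^{(i)}=\tfrac1nR_{ik}B_k^{(i)}x_i+\rho_k.$$

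**Lemma A.2.** Let $w$ be a frozen vector and $F$ a frozen matrix, both of norm $O_\prec(1)$. Let $\varphi$ be odd and regular.

1. We have $H_k,R_{ik}\prec1$, $\ \rho_k\prec\delta^2$, and $w^\top(\hat a_k-\hat a_k^{(i)})\prec\delta^2$. Also $u_{jk}-u_{jk}^{(i)}\prec\delta$ for $j\ne i$, and $B_k^{[i]}-B_k^{(i)}\prec\delta$.
2. We have $\varphi^\top F\rho_k\prec\delta^2$.
3. There is a frozen $\beta_k\prec1$ such that
$$n\,w^\top\rho_k=\tfrac12\beta_kR_{ik}^2+O_\prec(\delta),\qquad w^\top B_k^{[i]}x_i=w^\top B_k^{(i)}x_i+\beta_kR_{ik}+O_\prec(\delta).$$

*Proof.* Abbreviate $x=x_i$, $R=R_{ik}$ and $B=B_k^{(i)}$. Let $L$ be the objective without row $i$. Strong convexity gives $\|\hat a_k^{(i)}\|\le\|\nabla L(0)\|/\lambda\prec1$, so $H_k\prec1$.

On $e_k^\perp$ we have $\nabla L(\hat a_k)=Rx/n$. Integrating the Hessian shows that $R=-\ell'(t_{ik},H_k+V'R)$ for some $V'\ge0$. Convexity then gives $|R|\le|\ell'(t_{ik},H_k)|\prec1$.

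For $j\ne i$, put $p_j=Bx_j/n$ and $\ell_j'''=\ell'''(t_{jk},u_{jk}^{(i)})$. Then $\|[p_j]_j\|\prec\delta$ and $p_j^\top x\prec\delta$. The vector
$$\rho=-\tfrac12R^2\sum_{j\ne i}\ell_j'''(p_j^\top x)^2p_j$$
satisfies $\rho\prec\delta^2$ and $X\rho\prec\delta$. Taylor's formula gives, on $e_k^\perp$,
$$\nabla L\big(\hat a_k^{(i)}+\tfrac RnBx+\rho\big)-\tfrac Rnx=\tfrac1n\sum_j\epsilon_jx_j,\qquad \epsilon_j\prec\delta|x_j^\top\rho|+\delta^3.$$
The right side has norm $O_\prec(\delta^3)$. Strong convexity yields $\rho_k-\rho\prec\delta^3$, and part 1 follows.

For part 2, apply Lemma A.1 to $\sum_j\ell_j'''\,Fp_j\otimes p_j\otimes p_j$. Its Frobenius norm and all its contractions are $O_\prec(\delta^3\sqrt n)=O_\prec(\delta^2)$.

For part 3, set $M=-n\sum_j\ell_j'''(w^\top p_j)p_jp_j^\top$. Then $\beta_k=\operatorname{Tr}M\prec1$ and $\|M\|_F\prec\delta$, so $x^\top Mx=\beta_k+O_\prec(\delta)$. This proves the first formula. The vector $(D_{jk}-D_{jk}^{(i)})_{j\ne i}$ equals $(R\ell_j'''p_j^\top x)_j$ up to Euclidean error $O_\prec(\delta)$. Expanding the inverse to first order therefore gives $w^\top(B_k^{[i]}-B)x=R\,x^\top Mx+O_\prec(\delta)$. ∎

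Let $V_{ik}=x_i^\top B_k^{(i)}x_i/n$. Part 2, applied with $\varphi=x_i$, gives
$$u_{ik}=H_k+V_{ik}R_{ik}+O_\prec(\delta^2),\qquad R_{ik}=g_{V_{ik}}(t_{ik},H_k)+O_\prec(\delta^2).\tag{A.1}$$

### A.4 Concentration

Let $q_n=\mathbb E\|\hat a_1\|^2$ and $V_n=\mathbb E\frac1n\operatorname{Tr}B_1$. In the rest of Appendix A and in Appendix C, the function $g$, the quantities in (3.2) and all scalar expectations are evaluated at $(q_n,V_n)$.

**Lemma A.3.** Up to errors $O_\prec(\delta)$,
$$\hat a_k^\top\hat a_l=q_n\mathbf 1_{k=l},\qquad \tfrac1n\operatorname{Tr}B_k=V_{ik}=V_n,\qquad \hat A_{lk}=v^\top\hat a_k=0.$$
For smooth $\phi_1,\phi_2$ and $k\ne l$, with $U=h+V_ng$,
$$\frac1n\sum_j\phi_1(t_{jk},u_{jk})\phi_2(t_{jl},u_{jl})=\mathbb E\phi_1(t,U)\,\mathbb E\phi_2(t,U)+O_\prec(\delta).\tag{A.2}$$
Moreover, $(q_n,V_n)\to(q,V)$.

*Proof.* Deleting row $i$ changes each inner product by $O_\prec(\delta^2)$, by Lemma A.2(1). Up to $O_\prec(\delta^2)$, it changes the average in (A.2), and also $\frac1n\operatorname{Tr}B_k$, by terms of the form
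$$\frac1n\sum_jc_jx_j^\top(\hat a_k-\hat a_k^{(i)}),\qquad c_j\prec1\text{ frozen}.$$
These terms are again $O_\prec(\delta^2)$. By (F2), all these quantities are within $O_\prec(\delta)$ of deterministic numbers.

By (F1), they remain close to the same numbers when columns $k$ and $l$ are given the law $P$. Flipping column $k$ then preserves the law and reverses the signs of $\hat A_{lk}$, $v^\top\hat a_k$ and $\hat a_k^\top\hat a_l$ for $l\ne k$. Hence these are $O_\prec(\delta)$. Exchanging the two columns shows that $\|\hat a_k\|^2$ and $\frac1n\operatorname{Tr}B_k$ do not depend on $k$, to the same accuracy. Lemma A.1 gives the claim for $V_{ik}$.

Now condition on $\mathcal F_i$ and $\xi_i$. The pair $(H_k,H_l)$ is a sum of independent terms of size $O_\prec(\delta)$. Its mean is $O_\prec(\delta)$ and its covariance is $q_nI+O_\prec(\delta)$. Drop the two terms indexed by $k$ and $l$ and apply Lindeberg's replacement. In expectations of smooth functions, $(t_{ik},H_k)$ and $(t_{il},H_l)$ may then be replaced by independent copies of $(t,h)$, with error $O_\prec(\delta)$. Together with (A.1), this identifies the mean in (A.2).

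Finally, stationarity and the Sherman–Morrison formula give
$$\lambda\|\hat a_k\|^2=\frac1n\sum_jR_{jk}u_{jk},\qquad \frac{d-1}n=\frac\lambda n\operatorname{Tr}B_k+\frac1n\sum_j\frac{D_{jk}V_n}{1+D_{jk}V_n}+O_\prec(\delta).$$
By (A.2), these become $\lambda q_n=-\nu q_n+V_n\mathbb Eg^2+o(1)$ and $1/\alpha=V_n(\lambda+\nu)+o(1)$. The sequence $q_n$ is bounded, and $V_n$ stays in a compact subset of $(0,\infty)$. Every limit point thus solves (3.1). This proves existence in Lemma 2, and uniqueness gives convergence. ∎

These estimates, and those derived from them below, hold with the same constants after one row has been deleted.

### A.5 The covariance of a row

For smooth $\phi(t,h)$, write $\phi_k=\phi(t_{ik},H_k)$ and $\boldsymbol\phi=(\phi_k)_k$. Put $A=\hat A^{(i)}$.

**Lemma A.4.** The second-moment matrix of $(x_i,\mathbf f)$ under $\mathbb E_i$ equals $\Sigma$, up to operator-norm errors $O_\prec(\delta)$ in the diagonal blocks and $O_\prec(\delta+\delta\|A\|)$ in the off-diagonal blocks. The same holds under $\mathbb E_0$, with $\theta=0$ in $\Sigma$.

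*Proof.* Condition also on $\xi_i$, and put $\epsilon_m=\sqrt\theta\xi_iv_m$. For $\mathbb E_0$, put $\epsilon_m=0$. The $x_{im}$ are independent, with mean $\kappa_1\epsilon_m$, variance $1+O(\delta^2)$ and third cumulant $O(\delta)$. This settles the $x_ix_i^\top$ block.

*Mean.* The function $\bar f(h)=\int f(t,h)\,P(dt)$ is odd, and its derivative has Gaussian mean zero. Lindeberg's replacement to fourth order replaces $H_k$ by a Gaussian of the same mean and variance, with error $O_\prec(\delta^2)$. That mean is $O_\prec(\delta)$ and that variance is $q_n+O_\prec(\delta)$. Hence $\mathbb E\bar f(H_k)\prec\delta^2$, and
$$\mathbb Ef_k=\kappa_2\epsilon_k+O_\prec(\delta^2).$$

*Covariance of $\mathbf f$.* The diagonal entries are $\sigma^2+O_\prec(\delta)$. For $k\ne l$, write $H_k=\tilde H_k+A_{lk}x_{il}$ and $H_l=\tilde H_l+A_{kl}x_{ik}$. Expand $f_kf_l$ to second order in $A_{lk}$ and $A_{kl}$.

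The mixed cumulants of $(\tilde H_k,\tilde H_l)$ are $O_\prec(\delta)$ at order two, $O_\prec(\delta^2)$ at orders three and four, and $O_\prec(\delta^3)$ beyond. Expanding the ratio of the joint characteristic function to the product of its marginals gives, for smooth $\phi_1,\phi_2$,
$$\mathbb E\,\phi_1(\tilde H_k)\phi_2(\tilde H_l)=\sum_{r+r'\le4}c_{rr'}\,\mathbb E\phi_1^{(r)}(\tilde H_k)\,\mathbb E\phi_2^{(r')}(\tilde H_l)+O_\prec(\delta^3).$$
Here $c_{00}=1$, $c_{11}\prec\delta$, and the other coefficients are $O_\prec(\delta^2)$. To justify Fourier inversion, cut the functions off smoothly at $n^\epsilon$. Frequencies above $n^\epsilon$ are then negligible.

After both expansions, each term contains a moment $\mathbb E[x_{ik}^p\,\partial_h^rf(t_{ik},\tilde H_k)]$, said to have order $p+r$, and a similar moment for $l$. Moments of order at most two are $O_\prec(\delta)$. For orders zero and two this follows from parity. For order one it follows from $\mathbb E[xf]=\mathbb E\,\partial_hf=0$.

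The leading term equals $\mathbb Ef_k\,\mathbb Ef_l+O_\prec(\delta^3)$. Each term with a coefficient of size $\delta$ contains two moments of order one. Each term with a coefficient of size $\delta^2$ contains a moment of order at most two. Thus $\operatorname{Cov}(f_k,f_l)\prec\delta^3$, and the off-diagonal part has norm $O_\prec(\delta)$.

*Cross-covariance.* We have $\operatorname{Cov}(x_{ik},f_k)\prec\delta$. For $l\ne k$, Taylor's formula gives
$$\operatorname{Cov}(x_{il},f_k)=A_{lk}\,\mathbb E\,\partial_hf(t_{ik},H_k)+O_\prec(\delta^3).$$
The main term is an entry of $A$ times a diagonal matrix of norm $O_\prec(\delta)$. Averaging over $\xi_i$ finishes the proof. ∎

## B A Criterion for Strong Convergence

In this appendix, $y_i=(y_i^1,y_i^2)\in\mathbb R^{2d}$ are arbitrary random vectors with polynomially bounded moments, and
$$S=\frac1n\sum_iy_i^1y_i^{1\top},\qquad W=\frac1n\sum_iy_i^1y_i^{2\top}.$$
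A *pencil* is a matrix
$$\mathcal L=a_0\otimes I+a_1\otimes S+a_2\otimes W+a_2^*\otimes W^\top+a_3\otimes vv^\top,$$
where the $a_j$ are constant complex $r\times r$ matrices and $a_0,a_1,a_3$ are Hermitian.

Suppose there are $\sigma$-fields $\mathcal F_i$ and frozen matrices $S^{(i)},W^{(i)}$ such that
$$S=S^{(i)}+\tfrac1ny_i^1y_i^{1\top},\qquad W=W^{(i)}+\tfrac1ny_i^1y_i^{2\top}+\mathcal E.$$
Write $\mathcal E^\#$ for either $\mathcal E$ or $\mathcal E^\top$. We require the following for all frozen unit vectors $w$, all frozen $M$ with $\|M\|\le1$, and all $p,p'\in\{1,2\}$.

**(H1)** $\|S\|+\|W\|\prec1$, $\ \|\mathcal E\|\prec n^{-1/4}$, and $\|\mathcal E^\#w\|\prec\delta$.

**(H2)** $w^\top y_i^p\prec1$ and $y_i^{p\top}My_i^{p'}=\mathbf 1_{p=p'}\operatorname{Tr}M+O_\prec(\sqrt n)$. Moreover,
$$\mathbb E_iy_iy_i^\top=I+\Theta_n\otimes vv^\top+O_\prec(\delta)$$
for deterministic $2\times2$ matrices $\Theta_n\to\Theta$.

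**(H3)** For every pencil and every $d\times d$ block $F$ of $(\mathcal L^{(i)}-z)^{-1}$,
$$w^\top\mathcal E^\#Fy_i^p\prec n^{-1/8}\big(1+|\operatorname{Im}z|^{-C}\big).$$

**Proposition B.1.** Under (H1)–(H3), the norm, normalized trace and $(v,v)$ entry of every polynomial in $S,W,W^\top,vv^\top$ converge in probability. The limits depend only on the polynomial, $\alpha$ and $\Theta$. If $\Theta=0$ and $vv^\top$ does not occur, the limiting norm is the norm in the limiting tracial algebra.

### B.1 The Dyson equation

Set
$$U=U_i=[I_r\otimes y_i^1,\ I_r\otimes y_i^2],\qquad \mathsf a=\begin{pmatrix}a_1&a_2\\a_2^*&0\end{pmatrix},\qquad \mathsf E=a_2\otimes\mathcal E+a_2^*\otimes\mathcal E^\top.$$
Then $\mathcal L=\mathcal L^{(i)}+K$, where $K=\mathsf E+\frac1nU\mathsf aU^*$. Let $\operatorname{Tr}_d$ and $\operatorname{Tr}_2$ denote partial traces with values in the $r\times r$ matrices, and write $\hat m=I_2\otimes m$. For every matrix $\Phi$,
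$$\operatorname{Tr}_d[U\mathsf aU^*\Phi]=\operatorname{Tr}_2[\mathsf aU^*\Phi U].\tag{B.1}$$

Let $G$, $G_i$ and $G^{(i)}$ be the resolvents at $z$ of $\mathcal L$, $\mathcal L^{(i)}+\mathsf E$ and $\mathcal L^{(i)}$. Put $m_n=\frac1n\operatorname{Tr}_dG$. Woodbury's identity and (H1)–(H2) give
$$GU=G_iU\big(I+\tfrac1n\mathsf aU^*G_iU\big)^{-1},\qquad \tfrac1nU^*G_iU=\hat m_n+O_\prec(n^{-1/4}).\tag{B.2}$$
The inverse equals $I-\frac1n\mathsf aU^*GU$, so it is $O_\prec(1)$. Both estimates hold up to powers of $|\operatorname{Im}z|^{-1}$.

Apply $\frac1n\operatorname{Tr}_d$ to $(\mathcal L-z)G=I$. By (B.1) and (B.2), $m_n$ solves, up to $O_\prec(n^{-1/4})$,
$$(a_0-z+\operatorname{Tr}_2T)\,m=I/\alpha,\qquad T=(I+\mathsf a\hat m)^{-1}\mathsf a.\tag{B.3}$$
For large $|z|$, this is a contracting fixed-point equation near $m=0$. Its solution $m(z)$ is analytic at infinity, and $m_n-m\prec n^{-1/4}$ for large $|\operatorname{Im}z|$. Thus $m$ is the Stieltjes transform of a positive matrix measure of mass $I/\alpha$, with compact support $\Omega$. By the two-constants theorem, $m_n-m$ is polynomially small on every compact subset of $\mathbb C\setminus\mathbb R$, with overwhelming probability.

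Let $J\subset\mathbb R$ be closed and disjoint from $\Omega$. Choose a bounded rational function $\mathsf r\ge0$ on $\mathbb R$ with $\mathsf r\ge1$ on $J$ and $\mathsf r\le1/2$ on $\Omega$. Cauchy's formula gives
$$\tfrac1n\operatorname{Tr}\mathsf r(\mathcal L)^p\le C2^{-p}+C^pn^{-c'}$$
for some $c'>0$. Taking $p$ to be a small multiple of $\log n$, we obtain $c_0>0$ such that
$$\operatorname{Tr}\mathbf 1_J(\mathcal L)+\operatorname{Tr}\mathbf 1_J(\mathcal L^{(i)})\prec n^{1-c_0}.\tag{B.4}$$
The argument applies to $\mathcal L^{(i)}$ because its Stieltjes transform is within $O_\prec(n^{-1/4})$ of $m_n$.

### B.2 The signal direction

Let $F=G^{(i)}$, or let $F=\phi(\mathcal L^{(i)})$ for a deterministic function $\phi$ that is $O_\prec(1)$ together with all its derivatives. For frozen unit $w$,
$$U^*\big[(I+F\mathsf E)^{-1}-I\big]w\prec n^{-1/8}.\tag{B.5}$$
Indeed, (H3) bounds the term linear in $\mathsf E$. For $\phi(\mathcal L^{(i)})$, use the Helffer–Sjöstrand formula after cutting $\phi$ off at $n^\epsilon$. The remaining terms are bounded by $\|U\|\|\mathsf E\|\|\mathsf Ew\|\prec n^{-1/4}$.

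Put $\mathbf v=I_r\otimes v$ and $m_n^v=\mathbf v^*G\mathbf v$. Then
$$m_n^v(a_0+a_3-z)+\frac1n\sum_i\mathbf v^*GU_i\mathsf aU_i^*\mathbf v=I.$$
For large $|\operatorname{Im}z|$, (B.2) and (B.5) replace the summand by $\mathbf v^*G^{(i)}U_iTU_i^*\mathbf v$. Also, $m_n^v$ is within $O_\prec(n^{-1/4})$ of the frozen matrix $\mathbf v^*G^{(i)}\mathbf v$.

Take expectations using (H2). Then repeat the computation after multiplying by the conjugate of an entry of $m_n^v$. The first two moments show that
$$m_n^v\to m^v=\Big(a_0+a_3-z+\sum_{p,p'}(I+\Theta)_{pp'}T_{pp'}\Big)^{-1}$$
in probability. The limit is the Stieltjes transform of a matrix measure with compact support $\Omega_v$.

### B.3 Stability outside the support

Independent standard Gaussian rows satisfy (H1)–(H3) and produce the same $m$. For such rows, $\|\frac1n\sum_iU_iU_i^*\|\le C$ with overwhelming probability. Hence $n^{-2}\sum_iU_i^*GU_i$ is the transform of a positive measure dominated by a constant times the normalized eigenvalue counting measure. A subsequential limit $\Psi$ is therefore analytic off $\Omega$. By (B.2),
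$$(I+\mathsf a\hat m)(I-\mathsf a\Psi)=I.$$
So $T$ extends analytically to $\mathbb R\setminus\Omega$. There, $T$ and $m$ are Hermitian, and $m$ is invertible by (B.3). Differentiating (B.3) gives
$$m'=\alpha m^2+\mathcal S(m'),\qquad \mathcal S(\varrho)=\alpha\,m\operatorname{Tr}_2[T\hat\varrho T]\,m.$$
The map $\mathcal S$ preserves positivity, and both $m'$ and $m^2$ are positive definite. Thus $\mathcal S$ has spectral radius less than one, and $I-\mathcal S$ is invertible.

### B.4 No other eigenvalues

Fix $E_0\notin\Omega\cup\Omega_v$ and a small $\epsilon>0$. Constants denoted by $C$ or implied by $O(\cdot)$ do not depend on $\epsilon$. For $0\le j\le\log^2n$, set
$$I_j=\{E:\ |E-E_0|\le\epsilon+j\log^{-3}n\}.$$
Let $\mathcal N_j$ count the eigenvalues of $\mathcal L$ in $I_j$. Choose smooth $\chi_j$ with $\mathbf 1_{I_j}\le\chi_j\le\mathbf 1_{I_{j+1}}$ and all derivatives $O_\prec(1)$. We will show that, uniformly in $j$,
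$$\mathbb E\mathcal N_j\le\tfrac12\,\mathbb E\mathcal N_{j+4}+o(1).\tag{B.6}$$

*Step 1: an equation for the eigenvectors.* Put $\chi=\chi_{j+2}(\mathcal L^{(i)})$. For $E\in I_{j+1}$, put $F=(1-\chi)(\mathcal L^{(i)}-E)^{-1}$. An eigenpair $(E,\psi)$ of $\mathcal L$ satisfies $\psi=\chi\psi-FK\psi$. Therefore
$$\big(I+\tilde m(E)\mathsf a\big)U^*\psi=U^*\chi\psi+\Xi(E)\psi,\tag{B.7}$$
where
$$\tilde m(E)=\tfrac1nU^*(I+F\mathsf E)^{-1}FU,\qquad \Xi(E)=U^*\big[(I+F\mathsf E)^{-1}-I\big]\chi.$$
By (H1), (H2) and (B.4), we have $\tilde m(E)=\hat m(E)+o(1)$ uniformly, with overwhelming probability.

Apply (B.5) to the eigenvectors of $\mathcal L^{(i)}$. This gives $\|\Xi(E)\|_F\prec n^{-1/8}\|\chi\|_F$, and the same argument bounds $\Xi'(E)$. Write $\Xi(E_\psi)$ as its value at an endpoint plus an integral of $\Xi'$. Minkowski's inequality then gives
$$\sum_\psi\|\Xi(E_\psi)\psi\|^2\prec n^{-1/4}\|\chi\|_F^2,\tag{B.8}$$
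where the sum is over orthonormal eigenvectors with eigenvalues in $I_{j+1}$.

*Step 2: comparison of the spectral cutoffs.* By (H2) and (B.4), $\|U^*\chi\|_F^2\prec\|\chi\|_F^2\prec n^{1-c_0}$. Together with (B.7) and (B.8), this gives $\|KQ\|\prec n^{-c_1}$ for some $c_1>0$, both for $Q=\chi$ and for $Q=\mathbf 1_{I_{j+1}}(\mathcal L)$.

Each such $Q$ commutes with one of $\mathcal L^{(i)}$ and $\mathcal L$. Duhamel's formula and Fourier inversion give
$$\big(\phi(\mathcal L)-\phi(\mathcal L^{(i)})\big)Q\prec n^{-c_1}$$
for each of our cutoffs $\phi$. The choice $\phi=\chi_j$, $Q=\chi$ controls the difference of the $j$th cutoffs multiplied by $\chi$. The choice $\phi=\chi_{j+2}$, $Q=\mathbf 1_{I_{j+1}}(\mathcal L)$ gives $(1-\chi)\chi_j(\mathcal L)\prec n^{-c_1}$. Since $(1-\chi)\chi_j(\mathcal L^{(i)})=0$, we conclude that
$$\chi_j(\mathcal L)-\chi_j(\mathcal L^{(i)})\prec n^{-c_1}.\tag{B.9}$$
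This holds for every $j$. In particular, with overwhelming probability, $\operatorname{rank}\chi\le\mathcal N_{j+4}$, and the difference in (B.9) has trace norm $o(1)\mathcal N_{j+4}$.

*Step 3: averaging over rows.* Evaluate $m$, $T$ and $\mathcal S$ at $E_0$. Put
$$\mathsf R=(I+\hat m\mathsf a)^{-1},\qquad \varrho=\mathbb E\operatorname{Tr}_d\chi_j(\mathcal L).$$
Take outer products in (B.7) and sum them with weights $\chi_j(E_\psi)$. By (B.8) and (B.9), with overwhelming probability,
$$U^*\chi_j(\mathcal L)U=\mathsf R\,U^*\chi_j(\mathcal L^{(i)})U\,\mathsf R^*+O(\epsilon)\big(\|\chi U\|_F^2+\mathcal N_{j+4}\big).$$
Take expectations using (H2) and Step 2. The contribution of $\Theta_n$ is $o(1)$ by Section B.2, because our intervals avoid $\Omega_v$. We obtain
$$\mathbb E\,U^*\chi_j(\mathcal L)U=\mathsf R\hat\varrho\mathsf R^*+O(\epsilon)\,\mathbb E\mathcal N_{j+4}+o(1).$$

Now expand $\operatorname{Tr}_d[(\mathcal L-E_0)\chi_j(\mathcal L)]=O(\epsilon)\mathcal N_{j+1}$ by (B.1). The $a_3$ term has expectation $o(1)$, again by Section B.2. Since $\mathsf a\mathsf R=T$ and $\mathsf R^*=I-T\hat m$, equation (B.3) gives
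$$\tfrac1\alpha m^{-1}(I-\mathcal S)\varrho=(a_0-E_0)\varrho+\operatorname{Tr}_2[\mathsf a\mathsf R\hat\varrho\mathsf R^*]=O(\epsilon)\,\mathbb E\mathcal N_{j+4}+o(1).$$
We have $\mathbb E\mathcal N_j\le\operatorname{Tr}\varrho$, and $I-\mathcal S$ is invertible. This proves (B.6) for small $\epsilon$. Iterating it $\lfloor\frac14\log^2n\rfloor-1$ times gives $\mathbb E\mathcal N_0\to0$.

*Step 4: a neighborhood of infinity.* Take instead $I_j=\{|E|\ge1/\epsilon-j\log^{-3}n\}$. Steps 1 and 2 still apply, because $\|\mathcal L\|\prec1$ and $m(E)=O(\epsilon)$ on these sets. Equations (B.7) and (B.8) give $\mathbb E\sum_\psi\|U_i^*\psi\|^2\le C\,\mathbb E\mathcal N_{j+4}$. Summing
$$|E_\psi|\le C+\frac Cn\sum_i\|U_i^*\psi\|^2$$
over the eigenvalues in $I_j$ proves (B.6) in this case too.

### B.5 Proof of Proposition B.1

By Sections B.1, B.2 and B.4 and compactness, the spectrum of every pencil converges in probability to $\Omega\cup\Omega_v$ in Hausdorff distance. This set depends only on the coefficients, $\alpha$ and $\Theta$.

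The linearization theorem of Haagerup and Thorbjørnsen (2005, Section 2) implies that two self-adjoint tuples have equal polynomial norms if all their Hermitian linear pencils with rational coefficients have equal spectra. Apply it in ultraproducts, along subsequences on which these countably many spectra converge almost surely. All subsequential limits of a polynomial norm then agree, in every model with the same $\alpha$ and $\Theta$.

Each word in the generators is a corner of a power of a tridiagonal pencil. Sections B.1 and B.2 therefore give the traces and the $(v,v)$ entries. If $\Theta=0$ and $a_3=0$, then $m^v=\alpha m$, so $\Omega_v=\Omega$. This proves the last assertion. ∎

## C Gaussian Equivalence – Proof of Theorem 1

We verify (H1)–(H3) for $y_i=(x_i,N_i/\sigma)$, where $N_i$ is row $i$ of $N$.

### C.1 The reaction of the other rows

Set $Z_k=(bS+\lambda)B_k-I$. Subtracting the identities of Lemma 1 with and without row $i$ gives $\sigma\mathcal E=\mathcal E_1+\mathcal E_2$, where
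$$\mathcal E_1e_k=\tfrac1nR_{ik}Z_k^{(i)}x_i,\qquad \mathcal E_2e_k=(bS^{(i)}+\lambda)\rho_k+(\mu_k-\mu_k^{(i)})e_k.$$
The proof of Lemma A.3 gives $\mu_k-\mu_k^{(i)}\prec\delta^2$. Hence $\|\mathcal E_2\|_F\prec\delta$. Also $\|\mathcal E_1\|_F\prec1$.

Define
$$\gamma_{jk}=\frac{b-D_{jk}}{1+D_{jk}x_j^\top B_k^{[j]}x_j/n},\qquad \nu_{jk}=\frac{D_{jk}}{1+D_{jk}x_j^\top B_k^{[j]}x_j/n}.$$
The Sherman–Morrison formula and Lemma A.2(1) give
$$Z_k=\frac1n\sum_j\gamma_{jk}x_jx_j^\top B_k^{[j]}+e_kz_k^\top,\qquad \|z_k\|\prec1,\tag{C.1}$$
$$Z_k=Z_k^{(j)}+\frac1n\big(\gamma_{jk}-\nu_{jk}Z_k^{(j)}\big)x_jx_j^\top B_k^{[j]}+O_\prec(\delta).\tag{C.2}$$
The rank-one term in (C.1) accounts for the compression to $e_k^\perp$.

Up to $O_\prec(\delta)$, $\gamma_{jk}$ is a value of the function $\gamma=\partial_hf=(b-\ell'')/(1+V\ell'')$. Our choice of $b$ makes $\mathbb E\gamma=0$. By (A.2), for $k\ne l$,
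$$\frac1n\sum_j\gamma_{jk}\prec\delta,\qquad \frac1n\sum_j\gamma_{jk}\gamma_{jl}\prec\delta,\qquad \frac1n\sum_j\gamma_{jk}\nu_{jl}\prec\delta.\tag{C.3}$$

**Lemma C.1.** For $k\ne l$, we have $\frac1n\operatorname{Tr}Z_kZ_l^\top\prec\delta$. Consequently $\|[Z_k^{(i)}x_i]_k\|\prec n^{3/4}$ and $\|\mathcal E\|\prec n^{-1/4}$.

*Proof.* By (C.1), the normalized trace is $\frac1n\sum_j\gamma_{jk}\cdot\frac1nx_j^\top B_k^{[j]}Z_l^\top x_j+O_\prec(\delta^2)$. By (C.2) and Lemma A.1,
$$\tfrac1nx_j^\top B_k^{[j]}Z_l^\top x_j=\beta+\beta'\gamma_{jl}+\beta''\nu_{jl}+O_\prec(\delta).$$
The coefficients are products of normalized traces. They are $O_\prec(1)$ and, to this accuracy, do not depend on $j$. Now apply (C.3).

By Lemma A.1, the Gram matrix of the vectors $Z_k^{(i)}x_i$ has diagonal entries $O_\prec(n)$ and off-diagonal entries $O_\prec(\sqrt n)$. Its norm is therefore $O_\prec(n^{3/2})$. ∎

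### C.2 The operator norm

**Lemma C.2.** $\|W\|+\|\hat A\|\prec1$.

*Proof.* By (A.1), $\|N_i-\mathbf f\|\prec1$. Lemma A.4 gives $\|\mathbb E_iN_iN_i^\top\|\prec1$, so $\|\mathbb EW\|=\|\mathbb E\,x_iN_i^\top\|\prec1$. The matrix
$$\Delta_i=W-W^{(i)}=\tfrac1nx_iN_i^\top+\mathcal E_1+\mathcal E_2$$
has norm $O_\prec(1)$. We claim that
$$\|\mathbb E_i\Delta_i\Delta_i^\top\|+\|\mathbb E_i\Delta_i^\top\Delta_i\|\prec1/n.\tag{C.4}$$
The corresponding bounds for $x_iN_i^\top/n$ and $\mathcal E_2$ follow from the estimates above. For $\mathbb E_i\mathcal E_1\mathcal E_1^\top$, use $R_{ik}\prec1$ and $\|\mathbb E_ix_ix_i^\top\|\le C$.

For $\mathbb E_i\mathcal E_1^\top\mathcal E_1$, it suffices by the row-sum bound to show, for $k\ne l$,
$$\mathbb E_i[R_{ik}R_{il}\,x_i^\top Mx_i]\prec1,\qquad M=Z_k^{(i)\top}Z_l^{(i)}.$$
Since $x_i^\top Mx_i\prec\sqrt n$, we may replace $R_{ik}R_{il}$ by $\phi=g_kg_l$. Condition on $\xi_i$. At a cost $O_\prec(1)$, replace $x_i$ by its centered version $\tilde x$ and delete rows and columns $k,l$ of $M$.

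Taylor expansion in $\tilde x_m$ gives $\mathbb E[\phi\tilde x_m^2]=\mathbb E\phi+O_\prec(\delta^2)$. The Lindeberg step of Lemma A.3 gives $\mathbb E\phi\prec\delta$. The diagonal of $M$ therefore contributes $\mathbb E\phi\operatorname{Tr}M+O_\prec(1)\prec1$.

Let $M^\circ$ be the off-diagonal part. The variable $(M^\circ\tilde x)_m\prec1$ is independent of $\tilde x_m$. The same expansion gives
$$\mathbb E[\phi\,\tilde x^\top M^\circ\tilde x]=\sum_{k'\in\{k,l\}}\mathbb E\big[\partial_{H_{k'}}\phi\cdot\hat a_{k'}^{(i)\top}M^\circ\tilde x\big]+O_\prec(1)\prec1.$$
This proves (C.4).

Write $\|M\|_p^p=\mathbb E\operatorname{Tr}|M|^p$. For matrix martingale differences $d_i$ and $p\ge2$, Junge and Xu (2003) bound $\|\sum_id_i\|_p$ by $C_p$ times
$$\Big(\sum_i\|d_i\|_p^p\Big)^{1/p}+\Big\|\Big(\sum_i\mathbb E_{<i}\,d_i^\top d_i\Big)^{1/2}\Big\|_p+\Big\|\Big(\sum_i\mathbb E_{<i}\,d_id_i^\top\Big)^{1/2}\Big\|_p,$$
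where $\mathbb E_{<i}$ conditions on the past. Apply this to $W-\mathbb EW$, with $d_i=\mathbb E[\Delta_i-\mathbb E_i\Delta_i\mid\text{rows}\le i]$. Jensen's inequality and (C.4), with $p$ arbitrarily large, give $\|W\|\prec1$. Lemma 1 then bounds $\hat A$. ∎

### C.3 Conditions (H1) and (H2)

For smooth $\phi$, the vector $\boldsymbol\phi$ is now regular. Indeed, $\Delta_k\phi_k\prec1$, and for $m\ne k$,
$$\Delta_m\phi_k=\partial_h\phi(t_{ik},H_k)\,A_{mk}\,\Delta_mx_{im}+O_\prec(\delta^2).$$

By (A.1), there is an odd smooth $\phi$ such that
$$N_{ik}-f_k=(V_{ik}-V_n)\phi_k+O_\prec(\delta^2).$$
For frozen unit $w$, apply Lemma A.1 to the trilinear form $\frac1n\sum_kw_k\phi_k\,x_i^\top B_k^{(i)}x_i$. Its Frobenius norm is $O_\prec(\delta)$. Contracting the two copies of $x_i$ gives $V_nw+O_\prec(\delta)$, which cancels the term $V_nw^\top\boldsymbol\phi$. The other contractions are $O_\prec(\|w\|_1/n)=O_\prec(\delta)$. Hence $w^\top(N_i-\mathbf f)\prec\delta$. With Lemmas A.1 and A.4, this proves (H2), with
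$$\Theta=\theta\,(\kappa_1,\kappa_2/\sigma)^\top(\kappa_1,\kappa_2/\sigma).$$

Replacing $R_{ik}$ by $g_k$ changes $\mathcal E_1$ by $O_\prec(n^{-3/4})$, by Lemma C.1. This is negligible in (H1) and (H3), so we make this replacement from now on.

The entries of $\mathcal E_1^\top w$ are $O_\prec(1/n)$. The entries of $\mathcal E_1w$ are bilinear forms in $(\mathbf g,x_i)$ whose squared Frobenius norms sum to $O_\prec(1/n)$. Their vector of means has norm $O_\prec(\|w\|_1/n)$. Thus $\|\mathcal E_1^\#w\|\prec\delta$, which completes (H1).

### C.4 Condition (H3)

We need two cancellations. Powers of $|\operatorname{Im}z|^{-1}$ are suppressed in this section.

**Lemma C.3.**

1. If $F$ is a block of $(\mathcal L-z)^{-1}$, then $\frac1n\operatorname{Tr}Z_kF\prec n^{-1/4}$.
2. Let $\varpi\in\mathbb C^d$ be random, with entries $O_\prec(1)$. Suppose that for every $j$ there is an $\mathcal F_j$-measurable $\varpi^{(j)}$ with $\|\varpi-\varpi^{(j)}\|\prec1$. Then $\bar Z=\frac1n\sum_k\varpi_kZ_k$ satisfies $\|\bar Z\|\prec n^{-1/8}$.

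*Proof.* For part 1, insert (C.1). By (B.2), which uses only (H1) and (H2), the quantity $\frac1nx_j^\top B_k^{[j]}Fx_j$ does not depend on $j$, up to $O_\prec(n^{-1/4})$. The claim follows from (C.3).

For part 2, we may take $\varpi$ real. By (C.1), up to Frobenius error $O_\prec(\delta)$,
$$\bar Z=\frac1n\sum_jx_jY_j^\top,\qquad Y_j=\frac1n\sum_k\varpi_k\gamma_{jk}B_k^{[j]}x_j.$$
Single out row $j$. For frozen unit $w$, Lemma A.2(3) gives
$$w^\top Y_j=\frac1n\sum_k\varpi_k^{(j)}\gamma_k\big(w^\top B_k^{(j)}x_j+\beta_kg_k\big)+O_\prec(\delta).$$
The vector $\boldsymbol\gamma$ is even and regular, and $\mathbb E_0\gamma_k\prec\delta$. After centering it, the first part is a bilinear form with mean zero and Frobenius norm $O_\prec(\delta)$. The second part is a linear form of norm $O_\prec(\delta)$ in the odd regular vector $(\gamma_kg_k)_k$. Therefore
$$w^\top Y_j\prec\delta.\tag{C.5}$$
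It follows that $\|Y_j\|\prec1$ and $\|\bar Z\|_F\prec1$.

Let $\bar Z^{(j)}=\frac1n\sum_k\varpi_k^{(j)}Z_k^{(j)}$. By (C.2), $\|\bar Z^{(j)}\|_F\prec1$, and
$$\bar Z-\bar Z^{(j)}=\frac1nx_jY_j^\top-\frac1{n^2}\sum_k\varpi_k\nu_{jk}\big(Z_k^{(j)}x_j\big)\big(B_k^{[j]}x_j\big)^\top+O_\prec(\delta).$$
By Lemma C.1, this has norm $O_\prec(n^{-1/4})$. Applying (C.5) to the rows of $\bar Z^{(j)}$ gives $\|\bar Z^{(j)}Y_j\|\prec\delta$. Hence $\|\bar ZY_j\|\prec n^{-1/4}$, and
$$\|\bar Z\|^2=\|\bar Z\bar Z^\top\|\le\frac1n\big\|[\bar ZY_j]_j\big\|_F\,\|X\|+O_\prec(\delta)\prec n^{-1/4}.\qquad∎$$

We apply this lemma to the data without row $i$, and write $Z_k$ for $Z_k^{(i)}$. Since $\|N_i-\mathbf f\|\prec1$ and $\|\mathcal E\|\prec n^{-1/4}$, it suffices to prove (H3) with $y\in\{x_i,\mathbf f\}$. There are four terms.

*The term $w^\top\mathcal E_1^\top Fy$.* It equals $\frac1n\sum_kw_kg_k\,x_i^\top Z_k^\top Fy$, a trilinear form of Frobenius norm $O_\prec(\delta)$. The contractions involving $\mathbf g$ are $O_\prec(\|w\|_1/n)$. By Lemma A.4, the contraction of $x_i$ with $y$ has norm at most $\max_k|\frac1n\operatorname{Tr}Z_kF^\top|+O_\prec(\delta)$. The transpose of a pencil is a pencil, so Lemma C.3(1) applies.

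*The term $w^\top\mathcal E_1Fy$.* It equals $\frac1n\sum_k(w^\top Z_kx_i)\,g_k\,(Fy)_k$. Its Frobenius norm and the contractions involving $x_i$ are $O_\prec(\delta)$. The remaining contraction is $\bar Z^\top w$, with $\varpi_k=(F\,\mathbb E_0[y\mathbf g^\top])_{kk}$. Now
$$\mathbf g=\mu x_i-\nu A^\top x_i+(1-\nu V_n)\mathbf f.$$
By Lemma A.4, $\varpi_k$ is a deterministic linear combination of $F_{kk}$ and $(FA)_{kk}$, up to $O_\prec(\delta)$. Deleting another row changes $F$ and $A$ by $O_\prec(1)$ in Frobenius norm. Lemma C.3(2) therefore applies.

*The term $w^\top\mathcal E_2^\top Fy$.* By Lemma A.2(2), it is $O_\prec(\delta^2\|w\|_1)=O_\prec(\delta)$.

*The term $w^\top\mathcal E_2Fy$.* By Lemma A.2(3), it equals $\frac1{2n}\sum_k\beta_kg_k^2(Fy)_k+O_\prec(\delta)$. The Frobenius norm and all contractions of this trilinear form are $O_\prec(\delta)$.

Lemma A.1 now gives (H3).

### C.5 Conclusion

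The Gaussian model satisfies (H1)–(H3) with $\mathcal E=0$ and the same $\Theta$. Proposition B.1 gives identical limits for $(S,W,vv^\top)$ in the two models. In particular, $\|S\|$ and $\|W\|$ are bounded in probability. By Lemma A.3, the constants converge and $\max_k|\mu_k-\mu|\to0$. In Lemma 1, approximate $(bS+\lambda)^{-1}$ in norm by polynomials in $S$. This proves Theorem 1. ∎

## D BBP Transition – Proof of Theorem 2

### D.1 The bulk of the Gaussian model

Rotate the Gaussian model so that $v=e_1$. Set
$$M=(b\tilde S+\lambda)(\tilde A-z)=\tfrac1n\tilde X^\top X'-\tau,\qquad X'=\tilde N+\zeta\tilde X.$$
Write $\tilde X=[\mathsf x,X_0]$ and $X'=[\mathsf x',X_0']$. The first columns are independent of the other columns, which carry no spike. Let $M_0=X_0^\top X_0'/n-\tau$.

Given $X_0$, the noise part of $M_0$ has the law of $\sigma(dX_0^\top X_0/n^2)^{1/2}\mathsf G$, where $\mathsf G$ has independent $\mathcal N(0,1/d)$ entries. By asymptotic freeness and the last assertion of Proposition B.1, $M_0$ converges in traces and norms to
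$$\mathsf M=\zeta\mathsf s-\tau+\sigma\sqrt{\mathsf s/\alpha}\;\mathsf c.$$
Here $\mathsf s$ has the Marchenko–Pastur law $\mathrm{MP}$ of mean one and variance $1/\alpha$, and $\mathsf c$ is a circular element free from it.

Suppose first that $\zeta\mathsf s-\tau$ is invertible. The Marchenko–Pastur equation and its imaginary part give
$$\int\frac{x\,d\mathrm{MP}}{\tau-\zeta x}=\frac1\omega,\qquad \mathcal I:=\frac{\sigma^2}\alpha\int\frac{x\,d\mathrm{MP}}{|\tau-\zeta x|^2}=\frac{\sigma^2}{\alpha|\omega|^2-|\zeta|^2}.\tag{D.1}$$
It suffices to check these identities for $\zeta=1$ and nonreal $\tau$, by homogeneity and continuity.

Write $\mathsf M=(\zeta\mathsf s-\tau)(1+\mathsf{kc})$, with $\mathsf k=\sigma\sqrt{\mathsf s/\alpha}/(\zeta\mathsf s-\tau)$. The element $\mathsf{kc}$ is R-diagonal and not invertible. The spectrum of such an element is the closed disc whose radius is its $L^2$ norm (Haagerup and Larsen, 2000). Here that radius is $\sqrt{\mathcal I}$. Thus $\mathsf M$ is invertible exactly when $\mathcal I<1$.

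If $\tau=\zeta x$ for some $x>0$ in the support of $\mathrm{MP}$, small perturbations of $\tau$ have $\mathcal I>1$. Hence $\mathsf M$ is not invertible. If $\tau=0$ and $\alpha\le1$, then $\mathsf M$ has the non-invertible factor $\sqrt{\mathsf s}$. In both cases $z\in\mathcal D$. Altogether, $\mathsf M$ is invertible exactly when $z\notin\mathcal D$.

For $z\in\mathcal D$, a positive fraction of the singular values of $M_0$ lies in any neighborhood of zero. By interlacing, the least singular value of $M$ tends to zero.

### D.2 Outliers and overlaps

Let $z\notin\mathcal D$, and put $\omega_*=\theta\kappa_1(\kappa_2+\kappa_1\zeta)$. The entries of the first columns satisfy
$$\mathbb E[\mathsf x_i\mathsf x_i']=\zeta+\omega_*,\qquad \mathbb E|\mathsf x_i'|^2=|\zeta|^2+\sigma^2+\theta|\kappa_2+\kappa_1\zeta|^2.$$
The Neumann series in $\mathsf{kc}$ shows that $\mathsf M^{-1}$ and $(\zeta\mathsf s-\tau)^{-1}$ have the same trace. Concentration of Gaussian quadratic forms, (D.1) and (3.3) give the limit of the Schur complement:
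$$\frac1n\mathsf x^\top\Big(I-\frac1nX_0'M_0^{-1}X_0^\top\Big)\mathsf x'-\tau\ \to\ (\omega_*-\omega)\Big(1+\frac\zeta{\alpha\omega}\Big).$$
The second factor can vanish only if $\tau=0$ and $\alpha<1$, which is excluded. Hence, outside $\mathcal D$, the least singular value of $M$ tends to zero exactly on $\mathcal O$.

Substituting $\omega_*$ into (3.3) gives a polynomial equation in $z$. Its degree is two if $b>0$, and one if $b=0$ and $\omega_*\ne0$. If $b=\omega_*=0$, then $\mathcal O$ is empty. Thus $|\mathcal O|\le2$.

At $z_*\in\mathcal O$, every approximate null vector is asymptotically proportional to $(1,-M_0^{-1}X_0^\top\mathsf x'/n)$. The elements $(\mathsf{kc})^j\mathsf k$ are orthogonal in $L^2$, with squared norms $\mathcal I^{j+1}$. Therefore
$$\Big\|\frac1nM_0^{-1}X_0^\top\mathsf x'\Big\|^2\to\frac{\mathbb E|\mathsf x_i'|^2}{\sigma^2}\,\frac{\mathcal I}{1-\mathcal I}=\frac{\mathbb E|\mathsf x_i'|^2}{\alpha|\omega|^2-|\zeta|^2-\sigma^2}.$$
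Normalizing gives the overlap $o_*$ stated in part 2.

We now transfer these facts to $\hat A$. By Theorem 1, the least singular values of $\hat A-z$ and $\tilde A-z$ have the same limit. Convergence is locally uniform because both are 1-Lipschitz in $z$. Since $\|\hat A\|$ is bounded in probability, part 1 follows.

The resolvent of $\hat A$ stays bounded on a small circle around $z_*$ and diverges at its center. By the maximum principle, the circle encloses an eigenvalue.

The second smallest singular value of $\tilde A-z_*$ is bounded below, by interlacing with $M_0$. Let $\phi$ be a continuous cutoff, supported sufficiently near zero, with $\phi(0)=1$. For $\Phi=\phi((\tilde A-z_*)^*(\tilde A-z_*))$, the computation above gives $\|\Phi(vv^\top-o_*)\Phi\|\to0$. Theorem 1 and polynomial approximation give the same statement for $\hat A$. Eigenvectors whose eigenvalues tend to $z_*$ satisfy $\Phi\psi-\psi\to0$. This proves part 2.

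### D.3 Bulk eigenvectors

Let $\alpha>1$ and $z\in\mathcal D$. The integral defining $\mathcal I$ then belongs to $[1,\infty]$. Regressing $\tilde N$ on $\tilde X$ gives, in law,
$$\tilde A-z=L(K+\mathsf G)\Gamma,\qquad L=(b\tilde S+\lambda)^{-1}(d\tilde S/n)^{1/2}.$$
Here $\Gamma\succeq\sigma I$ is a bounded rank-one perturbation of $\sigma I$. The matrix $K$ is a bounded rank-one perturbation of $\sigma^{-1}(d\tilde S/n)^{-1/2}(\zeta\tilde S-\tau)$. All three matrices are independent of $\mathsf G$, and $L^{\pm1}$ are bounded with high probability.

For $\eta>0$ and bounded $w$ independent of $\mathsf G$, Hachem et al. (2013) show that
$$\eta^2w^*\big((K+\mathsf G)^*(K+\mathsf G)+\eta^2\big)^{-1}w-\eta\eta'\,w^*(K^*K+\eta'^2)^{-1}w\to0,$$
where $\eta'>\eta$ solves
$$1-\eta/\eta'=\lim_d\tfrac1d\operatorname{Tr}(K^*K+\eta'^2)^{-1}.$$
As $\eta\to0$, we have $\eta/\eta'\to0$. Otherwise $\eta'\to0$ along a subsequence, and monotone convergence would give $\mathcal I<1$. By Theorem 1,
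$$\lim_d\ \eta^2v^\top\big((\hat A-z)^*(\hat A-z)+\eta^2\big)^{-1}v\le C\eta/\eta'\longrightarrow0.$$

By Cauchy–Schwarz, twice the quantity under the limit bounds $|v^\top\psi|^2$ for every unit right eigenvector whose eigenvalue is within $\eta$ of $z$. Cover the compact set $\mathcal D$ by finitely many such discs and use part 1. The adjoint matrix gives the statement for left eigenvectors. ∎

## E Case Studies

### E.1 Proof of Proposition 1

Here $\kappa_1=1$, $\kappa_2=\mathbb E[xf]=0$, and $c>0$. An outlier requires $\omega=\theta\zeta$ and $(\alpha\theta^2-1)|\zeta|^2>\sigma^2$. In particular $\zeta\ne0$, so (3.3) becomes $\tau=\Lambda\zeta$. This gives the stated $z_*$, and by (3.1),
$$\zeta(z_*)=\frac{c\lambda+b\mu}{b\Lambda+\lambda}=\frac{c}{\alpha V(b\Lambda+\lambda)}=\frac\sigma\Delta.$$
The outlier condition and the overlap follow from Theorem 2.

As $\theta$ increases from $1/\sqrt\alpha$, the quantity $\sqrt{\alpha-\theta^{-2}}$ increases from $0$ to $\sqrt\alpha$. Meanwhile $\Delta/\theta$ decreases to $\alpha V\sigma b/c>0$. This proves the form of the threshold and the criterion for its finiteness.

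Now let $\alpha=2$ and $\lambda\to0$. Put $\mathsf z=th/\sqrt q$, which is standard normal, and $\mathsf g=Vtg/\sqrt q\ge0$. The definitions and (3.1) give
$$\mathsf g=\frac{V/\sqrt q}{1+e^{\sqrt q(\mathsf z+\mathsf g)}},\qquad \mathbb E\mathsf g^2=\frac12,\qquad -\mathbb E[\mathsf{gz}]=\nu V=\frac12-\lambda V.$$
We claim that $\mathsf g\to\mathsf z_-=\max(-\mathsf z,0)$ in $L^2$. Since $\mathbb E(\mathsf g-\mathsf z_-)^2=1-2\,\mathbb E[\mathsf{gz}_-]$, it suffices to show that $\liminf\mathbb E[\mathsf{gz}_-]\ge1/2$.

Along a subsequence with $\lambda V\to0$, this follows from $\mathbb E[\mathsf{gz}_-]\ge-\mathbb E[\mathsf{gz}]$.

Along a subsequence with $\lambda V$ bounded below, compare the minimizer in Section A.1 with $(r,U)=(0,0)$. This gives $q\le2\log2/\lambda$, so $V/\sqrt q\to\infty$. The equation for $\mathsf g$ implies $\mathsf g\ge\min\{\mathsf z_-,V/(2\sqrt q)\}$, and the claim follows again.

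Consequently $\nu V\to1/2$, $\ bV\to1$, and $(\mathbb E\mathsf g)^2\to1/(2\pi)$. Therefore
$$\frac{\alpha b^2V^2\sigma^2}{c^2}=2b^2V^2\,\frac{\mathbb E\mathsf g^2-(\mathbb E\mathsf g)^2-(\mathbb E\mathsf{gz})^2}{(\mathbb E\mathsf g)^2}\longrightarrow\pi-2>1.$$
Thus $\theta_c=\infty$ for all sufficiently small $\lambda$. ∎

### E.2 Proof of Proposition 2

The embedding vanishes on masked tokens, and $g$ vanishes on unmasked tokens. Hence $\mu=c=0$. Also $\kappa_1=\sqrt{1-p}$ and $\kappa_2=(1+bV)\,\mathbb E[yg]$.

By (3.1) and $b=\nu(1+bV)$, the number $\omega=(1+bV)z/(\alpha V)$ solves (3.3). It satisfies
$$\alpha|\omega|^2-|\zeta|^2=|z|^2(1+bV)^2\,\frac{\mathbb Eg^2-\nu^2q}{q}=\frac{\sigma^2|z|^2}q.$$
The product of the two roots is $\zeta^2/\alpha$, so this root has the larger modulus. It follows that $\mathcal D=\{|z|\le\sqrt q\}$.

Solving $\omega=\theta\kappa_1(\kappa_2-\kappa_1bz)$ gives the stated $z_*$. Since $\sqrt q=V\sqrt{\alpha\,\mathbb Eg^2}$, the condition $|z_*|>\sqrt q$ is exactly $\theta>\theta_c$.

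The function $g$ is supported on an event of probability $p$, so $|\mathbb E[yg]|\le\sqrt{p\,\mathbb Eg^2}$. Together with $\nu\ge0$, this proves the bound. As $\lambda\to\infty$, we have $V\to0$, $q\to0$ and $g\to-\mathsf m\,y\,\ell_0'(0)$. Equality therefore holds in the limit. ∎
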